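# One proof for three greedy algorithms for the maximum weighted independent set problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The Maximum Weighted Independent Set problem asks for a heaviest set of pairwise nonadjacent vertices in a graph. Since it is NP-hard, much work has gone into the guarantees of fast heuristics. Caro [3] and Wei [12] proved that an unweighted graph has an independent set of size at least $\sum_v 1/(d(v)+1)$. Two greedy algorithms find such a set: *MIN* repeatedly accepts a vertex of smallest degree [12], and *MAX* repeatedly rejects a vertex of largest degree [7, 4].

Sakai, Togasaki and Yamazaki [10, 11] carried both algorithms over to weighted graphs. Their main theorem says that the resulting algorithms, *GWMIN* and *GWMAX*, return weight at least $\sum_v W(v)/(d(v)+1)$, and that a local condition on each chosen vertex is already enough for this. They also proved a different bound for a third algorithm, *GWMIN2*.

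The three algorithms are usually analyzed by three separate arguments. We show that one suffices. *GWMIN* and *GWMAX* are the cases $\theta=1$ and $\theta=0$ of a single rule, which chooses a vertex maximizing
$$q(u)=\frac{W(u)}{d(u)}\left(\theta-\frac1{d(u)+1}\right).$$
A step at $v$ changes the bound by at least $\sum_{u\in N(v)}(q(v)-q(u))$, and at a maximum of $q$ no term of this sum is negative. For positive integral weights, which is the setting of [10], *GWMIN2* needs no further estimate, because it is *GWMIN* run on another graph.

Section 2 fixes the notation and describes the algorithms. Section 3 recalls the known results and then gives the proof. Section 4 applies it to the parallel algorithm *PWMIN* of [10], which turns out to run in time $O(\log^* n)$ when the degrees and the integral weights are bounded by constants.

## 2 Definitions

Graphs are finite and simple. As in [10], a *weighted graph* has a positive integer $W(u)$ on each vertex $u$, and $W(S)=\sum_{u\in S}W(u)$. For a vertex $u$ of a graph $H$, we write $N_H(u)$ for its set of neighbors, $d_H(u)$ for its degree, and $N_H^+(u)=N_H(u)\cup\{u\}$. An omitted subscript refers to the current graph $H$ of an algorithm. We call $f(u)=W(u)/(d(u)+1)$ the *share* of $u$, and put
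$$\Phi(H)=\sum_{u\in V(H)}\frac{W(u)}{d_H(u)+1}.$$

The algorithms of [10] start with $H=G$ and break ties arbitrarily.

- *WMIN* chooses a vertex $v$ and deletes $N^+(v)$, until $H$ is empty. It returns the chosen vertices. It is called *GWMIN* if $v$ always maximizes $W(u)/(d(u)+1)$, and *GWMIN2* if $v$ always maximizes $W(u)/W(N^+(u))$.
- *WMAX* chooses a non-isolated vertex $v$ and deletes it, until $H$ has no edge. It returns the remaining vertices. It is called *GWMAX* if $v$ always minimizes $W(u)/(d(u)(d(u)+1))$ among the non-isolated vertices.

## 3 Greedy algorithms and the weighted Turán bound

### 3.1 Known results

The main theorem consists of Theorems 3.4 and 3.7 and Corollaries 3.5 and 3.8 of [10].

**Theorem 3.1** *Let $G$ be a weighted graph. WMIN returns an independent set of weight at least $\Phi(G)$ if every chosen vertex $v$ satisfies*
$$W(v)-\sum_{u\in N^+(v)}\frac{W(u)}{d(u)+1}\ \ge\ 0. \tag{1}$$
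*So does WMAX, if every chosen vertex $v$ satisfies*
$$\sum_{u\in N(v)}\frac{W(u)}{d(u)(d(u)+1)}-\frac{W(v)}{d(v)+1}\ \ge\ 0. \tag{2}$$
*The choices of GWMIN satisfy (1), and those of GWMAX satisfy (2). In particular, suitable vertices always exist, and both greedy algorithms return weight at least $\Phi(G)$.*

The bound for the third algorithm is Theorem 3.11 of [10].

**Theorem 3.2** *On a weighted graph $G$, GWMIN2 returns an independent set of weight at least $\sum_{u\in V(G)} W(u)^2/W(N_G^+(u))$.*

The usual proof for *WMIN* follows Wei [12]: it partitions the vertices into the deleted neighborhoods and charges each part to its chosen vertex. The proof for *WMAX* follows Griggs [7] and shows that $\Phi$ never decreases. Each greedy rule is then checked against its own condition, and *GWMIN2* takes another charging argument (see [11]). In their work on the fractional form of the bound, Kelly and Postle [9, Section 3] likewise treat the methods of Wei and Griggs as distinct proofs. The random ordering argument of [1], due to Boppana (see [2]), shows that a set of weight at least $\Phi(G)$ exists, but does not analyze these algorithms.

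We keep Griggs's idea of following $\Phi$ through a run. What we add, and have not seen elsewhere, is the common priority $q$ and the deduction of Theorem 3.2 from Theorem 3.1. Each of the earlier arguments is short, and for *WMIN* alone ours is no shorter than Wei's. The simplification is that one calculation does the work of all of them.

### 3.2 A common extension of *MIN* and *MAX*

In the following framework, $\theta=1$ means that $v$ is accepted and $\theta=0$ that it is rejected.

```
Algorithm WSTEP(θ)
  INPUT  : A weighted graph G
  OUTPUT : An independent set of G

  begin
      H := G;
      while H has an edge do
          Choose a non-isolated vertex v of H;
          if θ = 1 then H := H − N(v) else H := H − {v};
      od
      Output V(H);
  end.
```

*WSTEP*(0) is *WMAX*. A run of *WMIN* becomes a run of *WSTEP*(1), with the same output, if we leave the chosen vertices in the graph as isolated vertices. Choosing a vertex that is already isolated then changes nothing and satisfies (1) with equality, so we skip such iterations.

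For a non-isolated vertex $u$, let $q(u)=(\theta W(u)-f(u))/d(u)$.

**Lemma 3.3** *If a step of WSTEP($\theta$) at $v$ turns $H$ into $H'$, then*
$$\Phi(H')-\Phi(H)\ \ge\ \sum_{u\in N(v)}\bigl(q(v)-q(u)\bigr). \tag{3}$$

**Proof.** Give deleted vertices share $0$. The new share of $v$ is
$$\theta W(v)=f(v)+d(v)q(v).$$
The new share of a neighbor $u$ of $v$ is
$$(1-\theta)\frac{W(u)}{d(u)}=f(u)-q(u),$$
where we used $W(u)=(d(u)+1)f(u)$. The other vertices survive and their degrees do not grow, so their shares do not fall. Adding up gives (3). □

**Proof of Theorem 3.1.** We have
$$q(u)=\frac{W(u)}{d(u)+1}\quad\text{if }\theta=1,\qquad q(u)=-\frac{W(u)}{d(u)(d(u)+1)}\quad\text{if }\theta=0.$$
So the sum in (3) is the left side of (1) or (2), respectively. If it is nonnegative at every step, then $\Phi$ never decreases. The last graph has no edge, so its value of $\Phi$ is the weight of the output. Finally, *GWMIN* and *GWMAX* both maximize $q$, which makes every term of the sum nonnegative. □

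This proof is valid for all nonnegative real weights. It also shows that $v$ only has to maximize $q$ on $N^+(v)$, and that $\theta$ may change from step to step. Since $\Phi(G)\ge W(V(G))/(\Delta+1)$ for maximum degree $\Delta$, it gives the upper bound $\Delta+1$ of [10] on both performance ratios.

### 3.3 The third greedy algorithm

We replace vertices by cliques, a standard way to handle integral weights (see, for example, [5, 9]).

**Proof of Theorem 3.2.** For a weighted graph $H$, form $\widehat H$ by replacing each vertex $u$ with a clique of $W(u)$ copies, each of weight $W(u)$, and joining all copies of adjacent vertices.

The closed neighborhood of a copy of $u$ consists of all copies of the vertices in $N_H^+(u)$. Hence the share of that copy is $W(u)/W(N_H^+(u))$, and deleting its closed neighborhood leaves $\widehat{H-N_H^+(u)}$. Thus every run of *GWMIN2* on $G$ gives a run of *GWMIN* on $\widehat G$ with the same output weight. By Theorem 3.1, this weight is at least
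$$\Phi(\widehat G)=\sum_{u\in V(G)}W(u)\cdot\frac{W(u)}{W(N_G^+(u))}.\qquad\square$$

## 4 Parallel algorithm

An iteration of *PWMIN* [10] finds the set $SAT$ of vertices of $H$ satisfying (1). It takes a maximal subset $NEW$ of $SAT$ whose vertices are at pairwise distance greater than three in $H$, adds them to the output, and deletes their closed neighborhoods.

In [10] the number of iterations is bounded by $O(\log n)$ through an estimate of $|SAT|$. That estimate can be avoided, because every local maximum of $f$ lies in $SAT$. We adapt the locality argument that Halldórsson and Radhakrishnan [8] used for unweighted graphs. We also need the result of [6] that a maximal independent set of an $n$-vertex graph of bounded degree can be found in time $O(\log^* n)$ on an EREW PRAM with $O(n)$ processors.

**Theorem 4.1** *Fix $\Delta$ and $W_{max}$. Let $G$ have $n$ vertices, degrees at most $\Delta$, and weights in $\{1,\dots,W_{max}\}$. Then PWMIN returns an independent set of weight at least $\Phi(G)$ after a number of iterations bounded independently of $n$. It can be run in time $O(\log^* n)$ on an EREW PRAM with $O(n)$ processors.*

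**Proof.** Condition (1) at $v$ depends only on the vertices within distance two of $v$. If $v\in NEW$, no other member of $NEW$ deletes any of these. So an iteration of *PWMIN* is a sequence of iterations of *WMIN* satisfying (1), and Theorem 3.1 gives the weight bound.

Shares take at most $K=(\Delta+1)W_{max}$ values. Start at any vertex $x$ of $H$, and move to a neighbor of strictly larger share for as long as possible. After at most $K-1$ moves we stop at a vertex that satisfies (1), and by maximality this vertex is within distance three of $NEW$. Hence, while $x$ is present, each iteration deletes a vertex within distance $K+2$ of $x$ in $G$. There are at most $B=(\Delta+1)^{K+2}$ such vertices, so $H$ is empty after $B$ iterations.

We may therefore run $B$ iterations with no global test for termination. Each consists of constant-time local operations and one maximal independent set computation in a graph of bounded degree. The time bound follows from [6]. □

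Our constant $B$ is exponential in $W_{max}$, while the bound in [10] is linear in $W_{max}$. Theorem 4.1 is an improvement in the dependence on $n$ only.
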